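\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\QED}{\begin{flushright}(Q. E. D.)\end{flushright}}

\title{The Exact Hannan-Quinn Boundary for Linear Regression\\
with Normal Noise and Random Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section*{Abstract}
We study variable selection in linear regression by the criterion
$(n/2)\log S+(k/2)d_n$, where $S$ is the square error and $k$ is the number of variables used.
Suppose that the examples are independent and identically distributed, that the noise is normal and
independent of the predictors, and that the predictors are finitely many, linearly independent,
and not all in the true model. No moment of the predictors is assumed.
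For every such distribution and every nondecreasing penalty $1\le d_n=o(n)$,
we prove that strong consistency is equivalent to the convergence of a deterministic series.
In particular, $d_n=2\log\log n+\kappa\log\log\log n$ is strongly consistent for no distribution of the
predictors if $\kappa\le1$, and for all of them if $\kappa>3$.
Every number in $[1,3]$ is the critical value of $\kappa$ for some distribution.
For polynomial regression on a Student variable with $\nu$ degrees of freedom, in which only the highest power
is redundant and its degree exceeds $\nu/2$, the critical value is $1+\nu/(\lfloor\nu/2\rfloor+1)$.

\section*{Keywords}
Hannan-Quinn, linear regression, strong consistency, Kolmogorov-Erd\H{o}s test, heavy tails, leverage.

\section{Introduction}

An information criterion for linear regression chooses the set $\pi$ of predictors that minimizes
\begin{equation}\label{ic}
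L(z^n,\pi):=\frac n2\log S_n(\pi)+\frac{|\pi|}{2}d_n\ ,
\end{equation}
where $S_n(\pi)$ is the least square error on the first $n$ examples $z^n$.
The choices $d_n=2$ and $d_n=\log n$ give AIC and BIC.
The criterion is strongly consistent if, with probability one, the true set is the only minimizer for all large $n$.

Hannan-Quinn (1979) found the critical rate $2\log\log n$ for autoregression.
For regression, sufficient conditions on $d_n$ were given by Rao-Wu (1989) and P\"otscher (1989)
under conditions on the eigenvalues of the design.
Suzuki (2010) considered independent and identically distributed examples, and
stated that $d_n=(2+\varepsilon)\log\log n$ suffices and that this rate is the minimum.
He imposed no moment condition on the predictors. His argument concerns sufficiency only.
Minimality of the order $\log\log n$ was later proved for a general class of nested models (Gassiat-van Handel, 2013),
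and van der Pas-Gr\"unwald (2018) discuss the Hannan-Quinn criterion under optional stopping.
For the simplest regression, the mean of a normal variable, the exact boundary is classical.
By the Kolmogorov-Erd\H{o}s test (Erd\H{o}s, 1942), the penalty
\begin{equation}\label{kappa}
d_n=2\log\log n+\kappa\log\log\log n
\end{equation}
is then strongly consistent if and only if $\kappa>3$.

We call the distribution of the predictors the design.
Two questions arise in the generality of Suzuki (2010):
\begin{enumerate}
\item Below which penalty does strong consistency fail for every design?
\item Where exactly is the boundary for a given design?
\end{enumerate}
We answer both for normal noise and nondecreasing penalties $1\le d_n=o(n)$.

The answer is expressed by a vector which appears in Suzuki's argument.
When one redundant variable is added to the true model, the projection matrix changes by $\bv\bv^T$ for a unit vector
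$\bv\in{\mathbb R}^n$. Suzuki applies the law of the iterated logarithm to the variables $\sqrt n v_i\epsilon_i$
as if they formed one independent and identically distributed sequence.
However, $\bv$ changes with $n$, and it may be concentrated on a few examples.
We measure its spread by $W_n(d)=E\sum_i\min(1,dv_i^2)$, and prove that strong consistency holds if and only if
$$\sum_n\frac{W_n(d_n)}{n\sqrt{d_n}}\,e^{-d_n/2}<\infty$$
for each redundant variable (Theorem 1).

It follows that $2\log\log n+\log\log\log n$ is too small for every design, and that the coefficient one of the
second term cannot be increased in this statement (Theorem 2).
In particular, $d_n=2\log\log n$ is never strongly consistent under normal noise.
Designs with finite variances need the largest penalty, and heavy tails can only help.
Yet the dependence on the tails is not monotone. In polynomial regression of degree at least two,
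the critical $\kappa$ is a discontinuous sawtooth function of the tail index, and it can be governed by
a variable of the true model rather than by the redundant one (Theorem 3).
To our knowledge, no exact boundary was known for predictors of infinite variance.

Section 2 recalls a classical test for sums of normal variables.
Section 3 fixes the regression model and reduces the errors of the criterion to such sums.
Section 4 proves the series test and the two extreme cases.
Section 5 evaluates the series for polynomial regression, and Section 6 concludes.

We write $c,C$ for positive constants which may change from line to line, and $a\asymp b$ if $cb\le a\le Cb$.
For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite.
Finitely many initial terms of a series are always ignored. We put
$$g(d):=d^{-1/2}e^{-d/2}\ ,$$
so that $P(\chi_1^2>d)\asymp g(d)$ for $d\ge1$.

\section{Sums of Normal Variables}

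Tests of the following form, for summands with unequal variances, go back to Feller (1943, 1970).
We claim no novelty for it, and give a proof of the version that we need.

\begin{prop}
Let $B$ be a standard Brownian motion. Let $0<V_0\le V_1\le\cdots$ and $1\le d_0\le d_1\le\cdots$
be deterministic sequences tending to infinity, and put $\Delta_n:=\log(V_n/V_{n-1})$.
For each real $b$, the probability that $B(V_n)^2/V_n>d_n+b$ infinitely often is zero if
\begin{equation}\label{feller}
\sum_n\min(1,d_n\Delta_n)\,g(d_n)
\end{equation}
converges, and is one otherwise.
\end{prop}
Proof:
Let $n_0=0$, and let $n_{k+1}$ be the first $n$ with $\sum_{n_k<i\le n}d_i\Delta_i\ge1$. Put $D_k:=d_{n_k}$.
The sum of $\min(1,d_i\Delta_i)$ over $n_k<i\le n_{k+1}$ lies in $[1,2]$.
Since $g$ decreases, (\ref{feller}) converges if and only if $\sum_k g(D_k)$ does.

For $n_k\le n<n_{k+1}$ we have $V_{n_k}\le V_n\le e^{1/D_k}V_{n_k}$ and $d_n\ge D_k$.
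By the reflection principle, for large $k$ the probability of an exceedance in this range is at most
$$2P\{\chi^2_1>(D_k+b)e^{-1/D_k}\}\le Cg(D_k)\ .$$
The Borel-Cantelli lemma settles the convergent case.

Suppose that $\sum_k g(D_k)=\infty$. For large $k$, let $E_k$ be the event
$B(V_{n_k})/\sqrt{V_{n_k}}>\sqrt{D_k+b}$, so that $P(E_k)\asymp g(D_k)$.
Since $D_k\log(V_{n_k}/V_{n_{k-1}})\ge1$, the normal variables defining $E_i$ and $E_k$, $i<k$, have correlation
$$0<\rho_{ik}\le\exp\{-(k-i)/(2D_k)\}\ .$$
The derivative of a bivariate normal orthant probability with respect to the correlation is the density at
the corner (Plackett, 1954). Using $2xy\le x^2+y^2$ in this density, we get
$${\rm Cov}(1_{E_i},1_{E_k})\le C\int_0^{\rho_{ik}}\exp\Big\{-\frac{D_i+D_k}{2(1+r)}\Big\}\frac{dr}{\sqrt{1-r}}\ .$$
For $0<r\le\rho_{ik}$ we have $D_k\ge(k-i)/\{2\log(1/r)\}$, and hence
$$\frac{D_i+D_k}{2(1+r)}-\frac{D_i}2\ge\frac{D_k(1-r)}4
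\ge\frac{D_i(1-r)}8+\frac{(k-i)(1-r)}{16\log(1/r)}\ .$$
Summing the geometric series gives
$$\sum_{k>i}{\rm Cov}(1_{E_i},1_{E_k})
\le Ce^{-D_i/2}\int_0^1\frac{\log(1/r)}{1-r}\,e^{-D_i(1-r)/8}\frac{dr}{\sqrt{1-r}}\le Cg(D_i)\ .$$
Thus the variance of $\sum_{k\le K}1_{E_k}$ is at most $C$ times its expectation, which tends to infinity.
By Chebyshev's inequality, infinitely many $E_k$ occur with probability one.
\QED

\section{Linear Regression}

The following assumptions hold in the rest of the paper.
The vector $X=[X_1,\cdots,X_m]^T$ satisfies $P(a^TX=0)<1$ for every $a\ne0$, and
$$Y=\sum_{k\in\pi_*}\alpha_kX_k+\epsilon\ ,\qquad
\alpha_k\ne0\ \ (k\in\pi_*)\ ,\qquad \pi_*\subsetneq\{1,\cdots,m\}\ ,$$
where $\epsilon\sim{\cal N}(0,\sigma^2)$, $\sigma^2>0$, is independent of $X$.
The examples $(\bx_i,y_i)$ are independent copies of $(X,Y)$.
Rescaling $Y$ does not affect the selection, so we take $\sigma=1$.
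We say that $\{d_n\}$ is {\em admissible} if $d_n/n\to0$ and $1\le d_n\le d_{n+1}$ for all large $n$.

We use the normalization (\ref{ic}), which agrees with the introduction of Suzuki (2010).
Section 3.2 of that paper has $n\log S$ in place of $(n/2)\log S$. We do not use its results.

Given $n$ examples, let $P_\pi$ be the orthogonal projection of ${\mathbb R}^n$ onto the span of the columns
$[x_{1,k},\cdots,x_{n,k}]^T$, $k\in\pi$, and let $G_n(\pi)$ be the Gram matrix of these columns.
Put $\be:=[\epsilon_1,\cdots,\epsilon_n]^T$.

The support of $X$ contains $m$ linearly independent points.
Take disjoint balls around them, so small that $\sum\bx\bx^T\succeq cI$ for any choice of one point $\bx$ from each ball.
Each ball receives a positive proportion of the examples, except with exponentially small probability. Hence
\begin{equation}\label{gram}
P\{G_n(\pi)\succeq cnI\mbox{ for all }\pi\}\ge1-Ce^{-cn}\ .
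\end{equation}

For $j\notin\pi_*$, we can write
$$P_{\pi_*\cup\{j\}}-P_{\pi_*}=\bv_j\bv_j^T\ ,\qquad \bv_j=[v_{1,j},\cdots,v_{n,j}]^T\ ,$$
where $\bv_j$ is a unit vector, or zero if the two projections coincide. Define
$$W_{n,j}(d):=E\sum_{i=1}^n\min(1,dv_{i,j}^2)\ .$$
By (\ref{gram}), for all large $n$ and all $d\ge1$,
\begin{equation}\label{range}
1/2\le W_{n,j}(d)\le d\ .
\end{equation}

\subsection{Diagonal Elements of Projection Matrices}

Fix $\pi$, write $G_n=G_n(\pi)$, and let $H_n=H_n(\pi)\in[0,1]$ be the $(n,n)$ element of $P_\pi$ computed from $n$ examples.
The examples are exchangeable and the trace of $P_\pi$ is at most $m$, so $EH_n\le m/n$.
For $n<n'$, the variable $H_{n'}$ is unchanged by permutations of the first $n$ examples.
The same argument therefore gives $EH_nH_{n'}\le m^2/(nn')$.
With $I_s:=\{n:2^s<n\le2^{s+1}\}$, we obtain
\begin{equation}\label{lev}
E\sum_{n\in I_s}H_n\le m\ ,\qquad E\Big(\sum_{n\in I_s}H_n\Big)^2\le m+m^2\ .
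\end{equation}
If $G_n$ is nonsingular, then $H_n={\rm trace}\{G_n^{-1}(G_n-G_{n-1})\}$. Since $G_n-G_{n-1}$ has rank at most one,
\begin{equation}\label{rankone}
G_{n-1}\succeq(1-H_n)G_n\ ,\qquad \det G_{n-1}=(1-H_n)\det G_n\ .
\end{equation}

Now fix $j\notin\pi_*$ and take $\pi=\pi_*\cup\{j\}$.
Let ${\boldsymbol e}^{(n)}:=(I-P_{\pi_*})[x_{1,j},\cdots,x_{n,j}]^T$ and
\begin{equation}\label{V}
V_n:=\|{\boldsymbol e}^{(n)}\|^2=\min\{u^TG_nu:\ u_j=1\}\ .
\end{equation}
The sequence $V_n$ is nondecreasing, and tends to infinity with probability one by (\ref{gram}).
Put $\Delta_n:=\log(V_n/V_{n-1})$ if $G_{n-1}$ is nonsingular, and $\Delta_n:=0$ otherwise.

\begin{prop}
For $d\ge1$ we have $\min(1,d\Delta_n)\le4dH_n$. For large $n$, uniformly in $d\ge1$,
$$E\min(1,d\Delta_n)\asymp W_{n,j}(d)/n\ .$$
\end{prop}
Proof:
Let $H_n^*:=H_n(\pi_*)$, so that $H_n-H_n^*=v_{n,j}^2$.
Suppose that $G_{n-1}$ is nonsingular.
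From $V_n=\det G_n/\det G_n(\pi_*)$ and (\ref{rankone}),
$$\Delta_n=\log\frac{1-H_n^*}{1-H_n}=\int_{H_n^*}^{H_n}\frac{dx}{1-x}\ .$$
Thus $\Delta_n\ge v_{n,j}^2$, and $\Delta_n\le2v_{n,j}^2$ if $H_n\le1/2$.
Whether or not $G_{n-1}$ is singular, it follows that
$$\min(1,d\Delta_n)\le2\min(1,dv_{n,j}^2)+2H_n\le4dH_n\ .$$
By exchangeability, $E\min(1,dv_{n,j}^2)=W_{n,j}(d)/n$. Hence
$$W_{n,j}(d)/n-Ce^{-cn}\le E\min(1,d\Delta_n)\le\{2W_{n,j}(d)+2m\}/n\ ,$$
and (\ref{range}) completes the proof.
\QED

\subsection{Errors in Model Selection}

For $\pi\supseteq\pi_*$, put $R_n(\pi):=S_n(\pi_*)-S_n(\pi)=\|(P_\pi-P_{\pi_*})\be\|^2$.

\begin{prop}
Suppose $d_n/n\to0$. With probability one, the following hold for all large $n$.
\begin{enumerate}
\item If $\pi\not\supseteq\pi_*$, then $L(z^n,\pi)>L(z^n,\pi_*)$.
\item If $\pi\supseteq\pi_*$, then $R_n(\pi)\le3\log\log n$ and
$$2\{L(z^n,\pi_*)-L(z^n,\pi)\}=R_n(\pi)-(|\pi|-|\pi_*|)d_n+o(1)\ .$$
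\end{enumerate}
\end{prop}
Proof:
In this proof $P$, $G_n$ and $H_n$ refer to the full set $\{1,\cdots,m\}$.
Let $M_n:=\sum_{i\le n}\bx_i\epsilon_i$ and $Q_n:=\|P\be\|^2$.
Condition on the predictors, and suppose that $G_{2^s}$ is nonsingular.
Split $I_s$, from left to right, into maximal intervals $[n_1,n_2]$ with $\sum_{n_1<n\le n_2}H_n\le1/4$.
There are at most $1+4\sum_{n\in I_s}H_n$ intervals.
On each of them, (\ref{rankone}) gives $G_n\succeq\frac34G_{n_2}$, so that
$$Q_n=M_n^TG_n^{-1}M_n\le\tfrac43\|G_{n_2}^{-1/2}M_n\|^2\ .$$
By L\'evy's inequality, the conditional probability that $Q_n>3\log\log n$ somewhere in the interval is at most
$$2P\{\chi_m^2>\tfrac94\log\log2^s\}=O(s^{-9/8}(\log s)^{m/2})\ .$$
By (\ref{gram}), (\ref{lev}) and the Borel-Cantelli lemma, $Q_n\le3\log\log n$ for all large $n$ with probability one.

For $\pi\supseteq\pi_*$ we have $R_n(\pi)\le Q_n$. Also $S_n(\pi_*)=\|\be\|^2-O(Q_n)=n+O(n^{2/3})$ with probability one.
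Hence $n\log\{S_n(\pi_*)/S_n(\pi)\}=R_n(\pi)+o(1)$, which proves the second statement.

Let $\pi\not\supseteq\pi_*$, and write the vector of responses as ${\boldsymbol\mu}+\be$.
Some nonzero $\alpha_k$ is missing from $\pi$, so (\ref{gram}) gives $\|(P-P_\pi){\boldsymbol\mu}\|^2\ge cn$ for large $n$. Thus
$$S_n(\pi)=\|\be\|^2-Q_n+\|(P-P_\pi)({\boldsymbol\mu}+\be)\|^2\ge(1+c-o(1))n\ .$$
Since $d_n=o(n)$, the first statement follows.
\QED

The next fact expresses the orthogonality of successive residuals, which is familiar in least squares theory
(see Lai-Robbins-Wei, 1978).

\begin{prop}
Given the predictors, the sequence $R_n(\pi_*\cup\{j\})$, over those $n$ with $V_n>0$,
has the same distribution as the sequence $B(V_n)^2/V_n$.
\end{prop}
Proof:
We have $R_n(\pi_*\cup\{j\})=U_n^2/V_n$ with $U_n:=\sum_{i\le n}e_i^{(n)}\epsilon_i$.
For $n\le n'$, the first $n$ coordinates of ${\boldsymbol e}^{(n')}$ differ from ${\boldsymbol e}^{(n)}$
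by a combination of the columns in $\pi_*$, and these columns are orthogonal to ${\boldsymbol e}^{(n)}$.
Hence the centered normal sequence $U_n$ has conditional covariance $E[U_nU_{n'}]=V_n$.
\QED

\section{Proof of the Series Test}

Propositions 1 and 4 lead to the series (\ref{feller}), which is now random.
Its terms are dependent, and one very large example can dominate $V_n$ for a long time.
We show that the series may nevertheless be replaced by its expectation.
The proof reads a block of the series as the length of a neighborhood of the set $\{\log V_n\}$.
Khoshnevisan-Levin-M\'endez-Hern\'andez (2006) use the closely related Kolmogorov entropy
to estimate maxima of the Ornstein-Uhlenbeck process over deterministic sets.

\begin{prop}
Let $\{d_n\}$ be admissible with $\frac32\log\log n\le d_n\le3\log\log n$ for large $n$, and fix $j\notin\pi_*$.
The random series (\ref{feller}) converges with probability one if
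\begin{equation}\label{test}
\sum_n\frac{W_{n,j}(d_n)}{n}\,g(d_n)
\end{equation}
converges, and diverges with probability one otherwise.
\end{prop}
Proof:
By Proposition 2, (\ref{test}) converges if and only if (\ref{feller}) has finite expectation.
It remains to treat the case of infinite expectation.

{\em Step 1: blocks.} Put
$$D_s:=d_{2^{s+1}}\ ,\qquad K_s:=\sum_{n\in I_s}\min(1,D_s\Delta_n)\ .$$
For $x\ge1$, the function $\phi_n(x):=\min(1,x\Delta_n)g(x)$ satisfies
$0\le-\phi_n'(x)\le\phi_n(x)\le4H_nxg(x)$ almost everywhere. Therefore
$$0\le\sum_{n\in I_s}\phi_n(d_n)-g(D_s)K_s\le4\sum_{n\in I_s}H_n\int_{D_{s-1}}^{D_s}xg(x)\,dx\ .$$
By (\ref{lev}), the expectations of the right side have a finite sum.
Thus $\sum_sg(D_s)EK_s=\infty$, and it suffices to prove that $\sum_sg(D_s)K_s=\infty$ with probability one.
Proposition 2, (\ref{range}) and (\ref{lev}) also give
\begin{equation}\label{mom}
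EK_s\ge c\ ,\qquad EK_s^2\le CD_s^2\ .
\end{equation}

{\em Step 2: replacing the early examples.}
For each large $k$, let
$$a:=2^{(k-1)^2}\ ,\qquad N:=2^{k^2}\ ,\qquad J_k:=\{s:k^2\le s<(k+1)^2\}\ .$$
Replace the first $a$ examples by independent copies, using new copies for each $k$.
Mark the quantities computed from the modified examples by a prime.
For $s\in J_k$, this defines a variable $K_s'$ with the same distribution as $K_s$.

Let $\theta_k$ be the sum of the first $a$ diagonal elements of $P_{\pi_*\cup\{j\}}$ computed from $N$ examples.
By exchangeability, $E\theta_k=E\theta_k'\le ma/N=m2^{1-2k}$.
So with probability one, for all large $k$, we have $\theta_k,\theta_k'\le2^{-k}$, and $G_N,G_N'$ are nonsingular.
Since $\theta_k={\rm trace}(G_N^{-1}G_a)$, we then have $G_a\preceq2^{-k}G_n$ for every $n\ge N$, and hence
$$G_n'\succeq G_n-G_a\succeq(1-2^{-k})G_n\ .$$
The same holds with $G$ and $G'$ interchanged. By (\ref{V}), for $s\in J_k$ and $n\ge N$,
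$$|D_s\log V_n-D_s\log V_n'|\le\varepsilon_s:=2^{1-k}D_s\ .$$
Since $D_s=O(\log s)$, we have $\sum_s\varepsilon_s<\infty$.

For $h>0$, the union of the intervals of length $h$ centered at $D_s\log V_n$, $2^s\le n\le2^{s+1}$, has length
$$h+\sum_{n\in I_s}\min(h,D_s\Delta_n)\ .$$
The primed union with $h=1$ is contained in the unprimed union with $h=1+2\varepsilon_s$.
Hence $1+K_s'\le(1+2\varepsilon_s)(1+K_s)$. With probability one, for all large $s$,
\begin{equation}\label{stable}
K_s'\le3K_s+2\varepsilon_s\ .
\end{equation}

{\em Step 3: second moments.}
Let $Z_k:=\sum_{s\in J_k}g(D_s)K_s'$, so that $\sum_kEZ_k=\infty$.
Besides its own copies, $Z_k$ involves only the examples with indices in $(2^{(k-1)^2},2^{(k+1)^2}]$.
Thus $Z_k$ and $Z_{k'}$ are independent if $|k-k'|\ge2$.
By the Cauchy-Schwarz inequality and (\ref{mom}),
$$EZ_k^2\le\sum_{s\in J_k}g(D_s)\cdot\sum_{s\in J_k}g(D_s)EK_s^2\le C\,EZ_k\sum_{s\in J_k}g(D_s)D_s^2\ .$$
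The last sum is bounded in $k$, because $g(D_s)D_s^2\le Cs^{-3/4}(\log s)^{3/2}$ and $|J_k|=2k+1$.
Hence the variance of $\sum_{k\le K}Z_k$ is at most $C$ times its expectation.
Chebyshev's inequality gives $\sum_kZ_k=\infty$ with probability one, and (\ref{stable}) completes the proof.
\QED

\begin{theorem}\rm
Assume the model of Section 3, and let $\{d_n\}$ be admissible.
\begin{enumerate}
\item If (\ref{test}) converges for every $j\notin\pi_*$, then the criterion (\ref{ic}) is strongly consistent.
\item If (\ref{test}) diverges for some $j\notin\pi_*$, then with probability one
$L(z^n,\pi_*\cup\{j\})<L(z^n,\pi_*)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}
Proof:
We first draw two consequences from (\ref{range}).
\begin{enumerate}
\item[(a)] The indices with $d_n\ge3\log\log n$ contribute a finite amount to $\sum_nd_ng(d_n)/n$, and hence to (\ref{test}).
\item[(b)] If $d_n\le1.9\log\log n$ infinitely often, then (\ref{test}) diverges.
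Indeed, for such $n$, monotonicity shows that the terms with indices in $[\sqrt n,n]$ add up to at least
$c\,g(1.9\log\log n)\log n$, which tends to infinity.
\end{enumerate}
Define the admissible sequence
$$\bar d_n:=\min\{3\log\log n,\ \max(d_n,\tfrac32\log\log n)\}\ .$$
If $d_n<\frac32\log\log n$ infinitely often, then (\ref{test}) diverges for both $\{d_n\}$ and $\{\bar d_n\}$ by (b).
Otherwise the two series differ only at the indices in (a).
So they converge or diverge together.

Suppose that they converge for every $j\notin\pi_*$.
By (b), $d_n>1.9\log\log n$, and hence $\bar d_n\le d_n$, for large $n$.
Apply Proposition 5 to $\{\bar d_n\}$, and then Propositions 4 and 1 with $b=-1$, conditionally on the predictors.
With probability one, $R_n(\pi_*\cup\{j\})\le d_n-1$ for all $j\notin\pi_*$ and all large $n$.
If $\pi\supseteq\pi_*$ has two or more redundant variables, then $R_n(\pi)\le3\log\log n\le2d_n-1$ for large $n$.
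Strong consistency now follows from Proposition 3.

Suppose that they diverge for some $j$. The same propositions with $b=1$ show that, with probability one,
$R_n(\pi_*\cup\{j\})>\bar d_n+1$ infinitely often.
At all large such $n$, Proposition 3 forces $\bar d_n<3\log\log n$, so that $\bar d_n\ge d_n$.
The expansion in Proposition 3 then gives $L(z^n,\pi_*\cup\{j\})<L(z^n,\pi_*)$.
\QED

Both ends of (\ref{range}) are attained up to constants. This gives the smallest and the largest boundary.

\begin{theorem}\rm
Fix $m$ and $\pi_*\subsetneq\{1,\cdots,m\}$ in the model of Section 3, and consider admissible sequences $\{d_n\}$.
\begin{enumerate}
\item The condition
\begin{equation}\label{low}
\sum_n\frac{e^{-d_n/2}}{n\sqrt{d_n}}<\infty
\end{equation}
is necessary for strong consistency under every design.
There is a design, not depending on $\{d_n\}$, under which it is also sufficient.
\item The condition
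\begin{equation}\label{high}
\sum_n\frac{\sqrt{d_n}}{n}\,e^{-d_n/2}<\infty
\end{equation}
is sufficient for strong consistency under every design.
It is also necessary under every design with $E\|X\|^2<\infty$.
\end{enumerate}
\end{theorem}
Proof:
The first sentence of each part follows from Theorem 1 and (\ref{range}).
For the rest, by (a), we only need to estimate $W_{n,j}(d)$ for $1\le d\le3\log\log n$.

Let $\xi$ have density $x^{-2}$ on $[1,\infty)$, and let $J$ be uniform on $\{1,\cdots,m\}$ and independent of $\xi$.
Put $X_J:=e^{\xi}$ and $X_k:=0$ for $k\ne J$.
The columns have disjoint supports, so $\bv_j$ is the normalized $j$th column.
The probability that no example has both $J_i=j$ and $\xi_i>n^{3/4}$ is at most $\exp(-n^{1/4}/m)$.
The probability that $\xi_i>n^{3/4}$ and $|\xi_i-\xi_{i'}|\le\log n$ for some $i\ne i'$ is
$$O(n^2\cdot n^{-3/4}\cdot n^{-3/2}\log n)=O(n^{-1/4}\log n)\ .$$
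Outside these two events, $v_{i,j}^2\le n^{-2}$ for all $i$ but one.
Hence $W_{n,j}(d)\le1+o(1)$, and (\ref{low}) implies the convergence of (\ref{test}).

Now suppose $E\|X\|^2<\infty$. Let $\tilde X_j$ be the residual of $X_j$ after projection in $L^2$ onto
the variables in $\pi_*$, and let $\tau^2:=E\tilde X_j^2>0$.
Choose $M$ with $E[\tilde X_j^2;\|X\|\le M]>\tau^2/2$.
By the strong law of large numbers, the sample regression coefficients of $X_j$ converge to the population ones,
and $V_n/n\to\tau^2$.
So with probability tending to one, the examples with $\|\bx_i\|\le M$ satisfy $v_{i,j}^2\le C/n$,
and their $v_{i,j}^2$ add up to at least $1/2$.
Hence $W_{n,j}(d)\ge d/4$ for large $n$, and the convergence of (\ref{test}) implies (\ref{high}).
\QED

For the penalty (\ref{kappa}) and $0\le\gamma\le2$,
\begin{equation}\label{crit}
\sum_n\frac{d_n^{(\gamma-1)/2}}{n}\,e^{-d_n/2}<\infty
\iff\sum_n\frac{(\log\log n)^{(\gamma-1-\kappa)/2}}{n\log n}<\infty
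\iff\kappa>1+\gamma\ .
\end{equation}
Thus (\ref{low}) and (\ref{high}) read $\kappa>1$ and $\kappa>3$.
Lowering a penalty preserves the inequality in the second part of Theorem 1.
Consequently, any sequence with $d_n\le2\log\log n+\log\log\log n$ for large $n$, monotone or not,
makes infinitely many errors with probability one under every design.

\section{Polynomial Regression}

Let $\nu>0$, and let $T$ have a density $f$ such that
\begin{equation}\label{dens}
f(t)\le C(1+|t|)^{-\nu-1}\quad(t\in{\mathbb R})\ ,\qquad f(t)\ge ct^{-\nu-1}\quad(t\ge1)\ .
\end{equation}
The Student distribution with $\nu$ degrees of freedom and the Pareto distribution on $[1,\infty)$ of index $\nu$ are examples.
Fix $q\ge1$. The predictors are $1,T,\cdots,T^q$, and the true model consists of $1,T,\cdots,T^{q-1}$.
There is one redundant variable, so we drop the index $j$. Put
$$r:=\lfloor\nu/2\rfloor+1\ ,\qquad
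\gamma:=\left\{\begin{array}{ll}\nu/r,&\nu<2q\\ 2,&\nu\ge2q\ .\end{array}\right.$$

\begin{prop}
For large $n$, uniformly in $1\le d\le3\log\log n$, we have $W_n(d)\asymp d^{\gamma/2}$.
\end{prop}
Proof:
Put $a:=n^{1/\nu}$, $t_i:=T_i/a$, $\Lambda:=\log n$ and $M:=\Lambda^{1/(16q)}$.
For a vector ${\boldsymbol w}$, write $N({\boldsymbol w}):=\sum_i\min(1,dw_i^2)$.

Call an exponent $l\in\{0,\cdots,q\}$ {\em light} if $l<r$, that is, if $2l\le\nu$, and {\em heavy} otherwise.
Normalize the columns as $\bu_l:=[T_1^l,\cdots,T_n^l]^T/s_l$, where
$$s_l^2:=nE[T^{2l};|T|\le a]\ \ \mbox{($l$ light)}\ ,\qquad s_l:=a^l\ \ \mbox{($l$ heavy)}\ .$$
We have $s_l^2\asymp n$ if $2l<\nu$, and $s_l^2\asymp n\Lambda$ if $2l=\nu$. In both cases,
\begin{equation}\label{light}
a^{2l}/s_l^2\le C/\Lambda\ .
\end{equation}
Let $\lambda_L$ and $\lambda_H$ be the least eigenvalues of the Gram matrices of the light and of the heavy columns.

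{\em Step 1: a good event.} Let $\cal G$ be the event on which
\begin{enumerate}
\item[(i)] $\max_i|t_i|\le M$;
\item[(ii)] $\lambda_L\ge c$;
\item[(iii)] $|\bu_l^T\bu_{l'}|\le\Lambda^{-1/4}$ for all light $l$ and heavy $l'$; and
\item[(iv)] $\lambda_H\ge\Lambda^{-1/8}$.
\end{enumerate}
The last two conditions are omitted if no exponent is heavy.
We show that $P({\cal G}^c)$ is bounded by a negative power of $\Lambda$.
Since $N(\bv)\le d$, the event ${\cal G}^c$ then contributes $o(1)$ to $W_n(d)$.

Condition (i) fails with probability $O(M^{-\nu})$.

For (ii), keep only the examples with $|T_i|\le a$, which can only decrease the Gram matrix.
The expectation of the resulting matrix has unit diagonal.
On the exponents with $2l<\nu$, it converges to the normalized moment matrix of $T$, which is positive definite.
Its off-diagonal elements involving $l=\nu/2$, if this is an exponent, tend to zero.
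By (\ref{light}), each element has variance at most $C/\Lambda$.
So (ii), with a small enough $c$, fails with probability $O(1/\Lambda)$.

For (iii), the expectation of $|\bu_l^T\bu_{l'}|$ on the event (i) is at most
$$\frac{nE[|T|^{l+l'};|T|\le Ma]}{s_la^{l'}}\le
\left\{\begin{array}{ll}CM^{2q}a^l/s_l,&l+l'>\nu\\ C\Lambda\, n^{1/2-l'/\nu},&l+l'\le\nu\ .\end{array}\right.$$
Both bounds are $O(\Lambda^{-3/8})$. So the probability that (i) holds and (iii) fails is $O(\Lambda^{-1/8})$.

For (iv), let $1/a\le\eta\le1$.
Each interval $[2s\eta,(2s+1)\eta]$, $s=1,\cdots,q$, contains some $t_i$, except with probability at most $\exp(-c\eta^{-\nu})$.
A nonzero polynomial $F(t)=\sum_{l=r}^qb_lt^l$ has fewer than $q$ positive roots.
By scaling and compactness, for any choice of one point $\tau_s$ in each interval,
\begin{equation}\label{vander}
\sum_{s=1}^qF(\tau_s)^2\ge c\eta^{2q}\|b\|^2\ .
\end{equation}
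Hence $P(\lambda_H<c\eta^{2q})\le q\exp(-c\eta^{-\nu})$.
This shows that (iv) fails with probability $O(1/\Lambda)$, and also that
\begin{equation}\label{neg}
E[\lambda_H^{-2};{\cal G}]\le C\ .
\end{equation}

{\em Step 2: the case $\nu\ge2q$.}
All exponents are light. On $\cal G$, the unit vector $\bv$ is a combination of the $\bu_l$ with bounded coefficients, by (ii).
By (i) and (\ref{light}), $\max_iv_i^2\le CM^{2q}/\Lambda\le1/d$.
Thus $N(\bv)=d$ on $\cal G$, and $W_n(d)\asymp d$.

{\em Step 3: removing the light part.}
From now on $\nu<2q$, so that $r\le q$. Write $\bv=\bv_L+\bv_H$, where $\bv_L$ is in the span of the light columns and
$$\bv_H=\sum_{l=r}^qb_l\bu_l=[F(t_1),\cdots,F(t_n)]^T\ ,\qquad F(t):=\sum_{l=r}^qb_lt^l\ .$$
The vector $\bv$ is orthogonal to $\bu_0,\cdots,\bu_{q-1}$, and hence to $\bv_L$.
Therefore $\|\bv_H\|^2=1+\|\bv_L\|^2$, and on $\cal G$, by (ii)--(iv),
$$\|\bv_L\|^2=-\bv_L^T\bv_H\le C\Lambda^{-3/16}\|\bv_L\|\,\|\bv_H\|\ .$$
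So $1\le\|\bv_H\|^2\le2$ and $d\|\bv_L\|^2=o(1)$, uniformly on $\cal G$.
Now $N({\boldsymbol w}\pm{\boldsymbol w}')\le2N({\boldsymbol w})+2d\|{\boldsymbol w}'\|^2$ for all vectors,
and both $N(\bv)$ and $N(\bv_H)$ are at least one.
It follows that $N(\bv)\asymp N(\bv_H)$ on $\cal G$.

{\em Step 4: the upper bound.}
On $\cal G$ we have $\|b\|^2\le2/\lambda_H$. Also $F(t)^2\le C\|b\|^2t^{2r}$ for $|t|\le1$. Hence
$$N(\bv_H)\le C(1+\lambda_H^{-1})\,\Xi\ ,\qquad \Xi:=\sum_i\min(1,dt_i^{2r})\ .$$
Since $2r>\nu$, (\ref{dens}) gives $E\Xi\le Cd^{\nu/(2r)}=Cd^{\gamma/2}$.
The summands of $\Xi$ are independent and lie in $[0,1]$, so $E\Xi^2\le E\Xi+(E\Xi)^2\le Cd^\gamma$.
The Cauchy-Schwarz inequality and (\ref{neg}) give $W_n(d)\le Cd^{\gamma/2}$.

{\em Step 5: the lower bound.}
We show that $b_r$ stays away from zero with probability bounded below.
For $\delta>0$, let $\cal B$ be the event on which
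$\min_it_i\ge-\delta$, each interval $[2s,2s+1]$, $s=1,\cdots,q$, contains some $t_i$, and $\sum_{l=r}^q\|\bu_l\|^2\le C_0$.

The first condition has probability at least $c(\delta)>0$.
Given it, for large $n$, the $T_i$ are independent with a density which is at most $2f$, and at least $f$ on $[0,\infty)$.
Split the examples into $q$ nearly equal groups, one for each interval.
This shows that the second condition has conditional probability at least some $c_0>0$, which does not depend on $\delta$.
For $A\ge1$, the conditional probability of $\max_i|t_i|>A$ is at most $CA^{-\nu}$,
and the conditional expectation of $\sum_it_i^{2l}1\{|t_i|\le A\}$ is at most $CA^{2l-\nu}$ for heavy $l$.
So we can choose $C_0$, independently of $\delta$, such that the third condition fails with conditional probability at most $c_0/2$.
Thus $P({\cal B})\ge c(\delta)c_0/2$ for large $n$.

In this paragraph, the constants do not depend on $\delta$.
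On ${\cal B}\cap{\cal G}$ we have $\|b\|\asymp1$, by (\ref{vander}) with $\eta=1$ and the bound $C_0$.
Write $F(t)=b_rt^r+tF_1(t)$, and let
$${\boldsymbol w}:=[F_1(t_1),\cdots,F_1(t_n)]^T=\sum_{l=r+1}^qb_l\bu_{l-1}\ .$$
Then $\|{\boldsymbol w}\|\le C$, and $\boldsymbol w$ is orthogonal to $\bv$.
Using (\ref{vander}) for $F_1$ and the bound $t_i\ge-\delta$, we get
$$0=\bv_L^T{\boldsymbol w}+b_r\bu_r^T{\boldsymbol w}+\sum_it_iF_1(t_i)^2
\ge-o(1)-C|b_r|+c\sum_{l>r}b_l^2-C\delta\ .$$
Since $\|b\|\asymp1$, we can fix $\delta$ so small that $|b_r|\ge c$ on ${\cal B}\cap{\cal G}$ for large $n$.

Let $\eta:=d^{-1/(2r)}$. If $d$ exceeds a large constant $d_0$, then on ${\cal B}\cap{\cal G}$
we have $dF(t)^2\ge c$ for all $t\in[\eta,2\eta]$.
The number of $t_i$ in this interval is binomial, with mean at least $c\eta^{-\nu}=cd^{\gamma/2}$.
It is less than half its mean with probability at most $Cd^{-\gamma/2}$, which is below $P({\cal B})/2$ if $d_0$ is large.
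Hence $N(\bv_H)\ge cd^{\gamma/2}$ on a subset of $\cal G$ whose probability is bounded below.
This gives $W_n(d)\ge cd^{\gamma/2}$ for $d>d_0$. For $d\le d_0$, use (\ref{range}).
\QED

\begin{theorem}\rm
Consider the polynomial regression above, with normal noise and $T$ satisfying (\ref{dens}).
An admissible sequence $\{d_n\}$ gives strong consistency if and only if
$$\sum_n\frac{d_n^{(\gamma-1)/2}}{n}\,e^{-d_n/2}<\infty\ .$$
In particular, the penalty (\ref{kappa}) is strongly consistent if and only if $\kappa>1+\gamma$.
\end{theorem}
Proof:
By (a) in the proof of Theorem 1, the indices with $d_n\ge3\log\log n$ contribute a finite amount
to this series and to (\ref{test}).
At the other indices, the terms are comparable by Proposition 6. Apply Theorem 1 and (\ref{crit}).
\QED

For $q=1$, which is simple regression with an intercept, the critical value is $1+\min(\nu,2)$.
Together with Theorem 2, this shows that every number in $[1,3]$ occurs.
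For $q=3$, we obtain the following table.
\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline
tail index&$0<\nu<2$&$2\le\nu<4$&$4\le\nu<6$&$6\le\nu$\\
\hline
critical $\kappa$&$1+\nu$&$1+\nu/2$&$1+\nu/3$&$3$\\
\hline
\end{tabular}
\end{center}
The critical value drops from $3$ to $2$ at $\nu=2$, and from $3$ to $7/3$ at $\nu=4$.
The redundant variable $T^q$ has tail index $\nu/q$.
When $r<q$, the boundary is set instead by the tail index $\nu/r$ of $T^r$, which belongs to the true model.

\section{Conclusion}

For linear regression with normal noise and independent and identically distributed predictors,
we characterized the admissible penalties that give strong consistency.
The leading term $2\log\log n$ is the same for every design.
The reason is exchangeability, which makes each of $n$ examples carry on average the share $1/n$ of $\|\bv_j\|^2$.
The next term depends on how unevenly these shares are distributed, and its critical coefficient ranges over the whole of $[1,3]$.
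The model of Suzuki (2010) includes normal noise, so his sufficient rate cannot be lowered to
$2\log\log n+\log\log\log n$ by any additional assumption on the distribution of the predictors.

Our proofs use normality in Propositions 3 and 4.
Finding the exact boundary for a given heavy-tailed design and a given non-normal noise is left as a future problem.

\section*{References}
\begin{description}
\item Erd\H{o}s, P. (1942). On the law of the iterated logarithm. {\em Ann. of Math.} 43, 419--436.
\item Feller, W. (1943). The general form of the so-called law of the iterated logarithm.
{\em Trans. Amer. Math. Soc.} 54, 373--402.
\item Feller, W. (1970). On the oscillations of sums of independent random variables. {\em Ann. of Math.} 91, 402--418.
\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties.
{\em IEEE Trans. Inform. Theory} 59, 1115--1128.
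\item Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression.
{\em J. Roy. Statist. Soc. B} 41, 190--195.
\item Khoshnevisan, D., Levin, D. A. and M\'endez-Hern\'andez, P. J. (2006).
Exceptional times and invariance for dynamical random walks. {\em Probab. Theory Related Fields} 134, 383--416.
\item Lai, T. L., Robbins, H. and Wei, C. Z. (1978). Strong consistency of least squares estimates in multiple regression.
{\em Proc. Nat. Acad. Sci. USA} 75, 3034--3036.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. {\em Biometrika} 41, 351--360.
\item P\"otscher, B. M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models.
{\em Ann. Statist.} 17, 1257--1274.
\item Rao, C. R. and Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem.
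{\em Biometrika} 76, 369--374.
\item Suzuki, J. (2010). The Hannan-Quinn proposition for linear regression. arXiv:1012.4276.
\item van der Pas, S. and Gr\"unwald, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping
for the switch criterion in nested model selection. {\em Statist. Sinica} 28. arXiv:1408.5724.
\end{description}

\end{document}
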